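# Solving Zero-Sum Markov Games with Continuous Actions via Gradient Embedding

Claude

*Autonomous unpublished manuscript*

## Abstract

We study two-player zero-sum Markov games with continuous states and continuous actions, where the actions enter the dynamics affinely and are perturbed by Gaussian noise. The dependence on the state is arbitrary, so the stage games are nonconvex–nonconcave. Let $d$ be the dimension, $R$ the ratio of the largest signal norm to the noise level, and $\gamma$ the discount factor. Put
$$\Lambda=\frac{R^4}{(1-\gamma)^3\epsilon^2}.$$
For bounded dynamics, our algorithm, Gradient Embedding Policy Optimization (`GEPO`), computes a stationary $\epsilon$-Nash equilibrium in time $\mathrm{poly}(d)\,e^{O(\Lambda)}$. Under the gap exponential time hypothesis, this exponent is optimal up to a constant factor. With an unbounded drift, or an arbitrary simulator driven by noisy actions, the time is $d^{\tilde O(1/(1-\gamma))}e^{O(\Lambda)}$, and we prove that $d^{\Omega(1/(1-\gamma))}$ queries are necessary. For bounded dynamics with strongly convex control costs, a variant is polynomial in both $d$ and $1/\epsilon$. All three upper bounds come from a dimension-free covering theorem for Gaussian smoothings of bounded functions.

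## 1 Introduction

In a two-player zero-sum Markov game, two players act simultaneously, and one maximizes the discounted return while the other minimizes it. With few actions, a continuous state space can be handled by sampling or function approximation. For dynamics $s'=f(s,a,b)+\mathcal N(0,\sigma^2I_d)$ with bounded $f$, Zhou et al. [2024] use the Gaussian kernel to build features for the value function, and they analyze a natural policy gradient method for finite action sets.

Control problems usually have continuous actions. For these, Zhou et al. offer a neural variant without a guarantee, and they point out that the methods with guarantees need intractable subroutines. The obstacle is already present in one Bellman backup with one player. The backup is a nonconvex maximization, which for general Lipschitz objectives takes exponentially many queries in the action dimension [Nemirovsky and Yudin, 1983]. For this reason, Rust's [1997] removal of the curse of dimensionality is restricted to finite action sets.

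We show that Gaussian noise also removes the exponential dependence on the action dimension when the actions enter affinely, and we determine what replaces it. Table 1 summarizes the results.

| Actions | Dynamics | Reference | Cost | Lower bound |
|---|---|---|---|---|
| Finite | Arbitrary | Kearns et al. [2000] | $(\lvert\mathcal A\rvert H/\epsilon)^{\tilde O(H)}$ | |
| Finite | Gaussian, bounded | Zhou et al. [2024] | $\tilde O(H^3/\epsilon)$ iterations, as stated there | |
| Continuous, one player | Lipschitz density | Chow and Tsitsiklis [1989] | $\epsilon^{-O(d)}$ for fixed $\gamma$ | $\epsilon^{-\Omega(d)}$, deterministic |
| Continuous | Gaussian, affine, bounded | **This work** | $\mathrm{poly}(d)\,e^{O(\Lambda)}$ | $e^{\Omega(\Lambda)}$ under Gap-ETH |
| Continuous | Gaussian, affine, any drift | **This work** | $d^{\tilde O(H)}e^{O(\Lambda)}$ | also $d^{\Omega(H)}$ queries |

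*Table 1: Planning with continuous states. Here $H=1/(1-\gamma)$. Our lower bounds assume $R^2\ge C\log(2H)$ and $\epsilon\le cH$.*

Our contributions are the following.

1. **An embedding of the actions.** From sampled gradients of a smoothed value function we build a seminorm that controls how much the continuation value varies. In this seminorm, a ball of radius $R$ in any dimension has a $\delta$-net of size $e^{O(R^4/\delta^2)}$.

2. **An approximation scheme.** `GEPO` runs multiplicative weights across the cells of the net and gradient steps within each cell (Theorem 1). It needs no smoothness in the state and no coverage or feature-conditioning assumption. For bounded dynamics with strongly convex control costs, it is polynomial in $d$ and $1/\epsilon$ when the other parameters are fixed (Theorem 2).

3. **Matching lower bounds.** The exponent $\Lambda$ is optimal jointly in $R$, $\gamma$ and $\epsilon$ under Gap-ETH (Theorem 3). With an unbounded drift, the power of $d$ must grow linearly with the horizon (Theorem 4).

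To our knowledge these results are new even for one player.

### 1.1 Related works

**Continuous states with finite actions.** Spectral embeddings of Gaussian dynamics were developed by Ren et al. [2022, 2023] and brought to games by Zhou et al. [2024]. Recent sample bounds for finite action sets include Li et al. [2026] and Belomestny [2026]. For bounded dynamics we share samples across states, as in Rust [1997]. Bray [2022] showed that the conditions behind Rust's result leave most state coordinates nearly uninformative. This is one reason we also treat arbitrary drifts, using the recursion of sparse sampling [Kearns et al., 2000, 2002].

**Planning with continuous actions.** Existing planners discretize the actions [Chow and Tsitsiklis, 1989], partition them hierarchically [Mao et al., 2020], or share sampled successors among candidate decisions [Lev-Yehudi and Indelman, 2026]. We know of no earlier global guarantee for our model that is polynomial in the action dimension. Our horizon analysis adapts the total-variance idea of Azar et al. [2013] and the monotone lower estimates of Sidford et al. [2018].

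**Dimension reduction by gradients.** The closest technique is that of Diakonikolas et al. [2024]; see also De et al. [2019]. They estimate gradients of a smoothed function and keep the leading subspace, which gives agnostic learners with time $\mathrm{poly}(d)2^{\mathrm{poly}(1/\epsilon)}$. We use that idea in Section 5. In our setting it bounds the subspace dimension only by an exponential in $R^2$, so the optimal exponent requires the seminorm of Section 3.

Measuring a function by the Gaussian width of its gradients is due to Eldan [2018], and Frieze and Kannan [1999] give related partitions for quadratic forms. Our random net uses the standard proof of the dual Sudakov inequality [Pajor and Tomczak-Jaegermann, 1986; Ledoux and Talagrand, 1991].

## 2 Background and Preliminaries

Section 2.1 describes the games and the model of computation. Section 2.2 sets up Gaussian smoothing. Throughout, $|\cdot|$ is the Euclidean norm, $\mathbb B_\rho$ is the centered ball of radius $\rho$, and $Z\sim\mathcal N(0,I_d)$ with $d\ge2$.

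### 2.1 Markov Games with Continuous Actions

The state space $\mathcal S$ is a Borel space. The action sets $\mathcal A_1,\mathcal A_2\subseteq\mathbb B_1\subset\mathbb R^d$ are nonempty, compact and convex. Rewards $r(s,a,b)$ lie in $[-1,1]$ and are paid by P2 to P1. We take $\gamma\in[1/2,1)$ and write $h=1-\gamma$ and $H=1/h$.

Let $V^{\overline\pi,\underline\pi}(s)$ be the expected discounted return and $V^*$ the value. A policy pair is an *$\epsilon$-Nash equilibrium* if
$$\sup_{\overline\pi'}V^{\overline\pi',\underline\pi}(s)-\inf_{\underline\pi'}V^{\overline\pi,\underline\pi'}(s)\le\epsilon\qquad\text{for every }s,$$
where the deviations may depend on the history.

**Assumption 1 (Dynamics).** The next state is drawn from a kernel $\mathcal P(\cdot\mid s,y)$, where
$$y=f(s,a,b)+\sigma Z,\qquad f(s,a,b)=f_0(s)+B_1(s)a+B_2(s)b.$$
For some $R\ge1$, we have $|f(s,a,b)|\le R\sigma$ for all $s,a,b$.

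**Assumption 2 (Rewards).** The reward is concave in $a$ and convex in $b$. For some $L\ge1$, it has supergradients in $a$ and subgradients in $b$ of norm at most $L$ everywhere, and $\|B_i(s)\|_{\rm op}\le L\sigma$.

The dependence on $s$, and that of $\mathcal P$ on $y$, need only be Borel. We call the kernel *shared* if $\mathcal P(\cdot\mid s,y)$ does not depend on $s$. The model has three main instances.

1. **Bounded dynamics.** Taking $s'=y$ gives a shared kernel. This is the model of Zhou et al. [2024] with control-affine $f$, and their bound $c_f$ equals $R\sigma$.
2. **Arbitrary drift.** Taking $s'=m(s)+y$ allows any Borel drift $m$. Only the effect of the actions has to be bounded.
3. **Arbitrary games with noisy actions.** Let $y$ be the pair of intended actions plus Gaussian noise, and let $\mathcal P$ be any simulator. Any reward in $[-1,1]$ that depends on the executed actions can be stored in the next state and paid one step later. This multiplies returns by $\gamma$ and makes the convexity requirement vacuous. The model therefore covers arbitrary games played with mixtures of fixed-variance Gaussian policies whose means lie in bounded convex sets.

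An algorithm may evaluate $f_0$, $B_i$, $r$ and the super- and subgradients, project onto $\mathcal A_i$, and sample from $\mathcal P$. These oracles are Borel. Time counts oracle calls, random draws and real-number operations. A stationary policy is a randomized program that maps a state to an action. Its cost is the time for preprocessing plus one call.

### 2.2 Gaussian smoothing and Bellman backups

Rescale so that $\sigma=1$. For bounded Borel $\phi:\mathbb R^d\to\mathbb R$, define
$$W_\phi(x)=\mathbb E\phi(x+Z),\qquad D_\phi(x)^2=\operatorname{Var}\phi(x+Z),\qquad g_\phi(y)=\sqrt2\,\mathbb E[\phi(y+Z/\sqrt2)Z].$$
The vector $g_\phi(y)$ is the gradient of $y\mapsto\mathbb E\phi(y+Z/\sqrt2)$.

We work with values normalized by $h$. For bounded Borel $U:\mathcal S\to\mathbb R$, put
$$Q_U(s,a,b)=h\,r(s,a,b)+\gamma\,\mathbb E[U(s')\mid s,a,b],\qquad S_U(s,a,b)^2=\operatorname{Var}(U(s')\mid s,a,b).$$
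Both functions are continuous in the actions. Write $\operatorname{val}$ for the mixed minimax value over $\mathcal A_1\times\mathcal A_2$. A distribution in place of an action denotes an expectation. The Shapley operator $\mathcal TU=\operatorname{val}Q_U$ is a monotone $\gamma$-contraction on bounded Borel functions, with fixed point $U^*=hV^*$.

Fix $s$ and $U$ with $|U|\le1$, and let $v(y)=\int U\,d\mathcal P(\cdot\mid s,y)$. Writing $W=W_v$ and $D=D_v$, we have
$$Q_U=hr+\gamma W(f),\qquad D(f)\le S_U.\tag{1}$$
The inequality is the law of total variance.

A *sampler* for $v$ returns, at any $y$, an independent random number $X_1(y)\in[-1,1]$ with mean $v(y)$. The product $X_2(y)$ of two calls has mean $v(y)^2$.

## 3 Policy Optimization with Gradient Embedding

We first show that one seminorm controls the gradient of $W$ throughout a ball. We then construct this seminorm from samples and use it to turn each stage game into a game with finitely many concave–convex pieces.

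### 3.1 Gradient Embedding

Every gradient of $W$ is a reweighted average of the same field $g_v(Y)$, where $Y\sim\mathcal N(0,I_d/2)$. On $\mathbb B_\rho$, Hölder's inequality with an exponent of order $\rho^2$ removes the weights at constant cost. Including $g_{v^2}$ lets us control the variance as well.

**Lemma 1 (Gradient embedding).** *Let $|v|\le1$, $\rho\ge1$ and $p=\lceil\rho^2\rceil+1$. Let $Y\sim\mathcal N(0,I_d/2)$. Let $\Pi$ be a random orthogonal projection, possibly dependent on $Y$, with $\mathbb E|(I-\Pi)g_{v^k}(Y)|^2\le\eta^2$ for $k=1,2$. Then for every $\phi=c_0+c_1v+c_2v^2$, $x\in\mathbb B_\rho$ and $u\in\mathbb R^d$,*
$$|\langle\nabla W_\phi(x),u\rangle|\le3D_\phi(x)\big(\mathbb E|\Pi u|^{2p}\big)^{1/(2p)}+(|c_1|+|c_2|)e^{\rho^2}\eta|u|.$$

We can take $\Pi$ to have rank at most two. A standard Gaussian vector then has expected seminorm $O(\rho)$, although its Euclidean norm is about $\sqrt d$. This is why the dimension disappears from the covering numbers.

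### 3.2 Finite-dimensional Embedding

Algorithm 1 replaces the expectation by an average of $N$ projections, with $N$ independent of $d$. Below, $\operatorname{clip}$ is projection onto $[-1,1]$.

> **Algorithm 1: Gradient Embedding Generation**
>
> **Data:** a sampler for $v$, a radius $\rho\ge1$, and $\zeta,\alpha,\beta\in(0,1]$.
>
> **Result:** a seminorm $\|\cdot\|_*$ and functions $\hat W,\hat D$.
>
> 1. Set $p=\lceil\rho^2\rceil+1$, $N=\lceil2^{p+1}(6/\zeta)^{4p}/\beta\rceil$, $n_0=\lceil8de^{2\rho^2}/\zeta^2\rceil$, $\omega=8e^{\rho^2}/\alpha^2$ and $n_1=\lceil d(224\omega\rho^2/(\alpha^2\beta))^2\rceil$.
> 2. For $j\le N$, draw $Y_j\sim\mathcal N(0,I_d/2)$. For $k=1,2$, let $\hat g_{jk}$ average $n_0$ conditionally independent copies of $\sqrt2X_k(Y_j+Z/\sqrt2)Z$. Let $\Pi_j$ project onto the span of $\hat g_{j1},\hat g_{j2}$.
> 3. Define $\|u\|_*=\big(\frac1N\sum_j|\Pi_ju|^{2p}\big)^{1/(2p)}$.
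> 4. Draw standard Gaussian vectors $Z_1,\dots,Z_{n_1}$. For $k=1,2$, define
> $$m_k(x)=\frac1{n_1}\sum_l\min\{e^{\langle x,Z_l\rangle-|x|^2/2},\omega\}\,X_k(Z_l).$$
> Put $\hat W=\operatorname{clip}(m_1)$ and $\hat D=\sqrt{(m_2-\hat W^2)_+}$.

**Lemma 2.** *Algorithm 1 makes $M\le(d/(\alpha\beta))^{O(1)}(2/\zeta)^{O(\rho^2)}$ sampler calls. Its output always satisfies $\|u\|_*\le|u|$ and $\mathbb E_Z\|Z\|_*\le3\rho$. With probability at least $1-\beta$, the following hold for all $x\in\mathbb B_\rho$, all $u$ and all $\phi=c_0+c_1v+c_2v^2$:*
$$|\langle\nabla W_\phi(x),u\rangle|\le3D_\phi(x)\|u\|_*+(|c_1|+|c_2|)\zeta|u|,\tag{2}$$
$$|\hat W(x)-W(x)|\le\alpha,\qquad|\hat D(x)-D(x)|\le\alpha.\tag{3}$$

The next two lemmas form the covering theorem. Points that are close in the seminorm have close continuation values, and the ball has a small net.

**Lemma 3.** *Suppose (2) holds with $\zeta\le\delta^2/(2\rho)$. If $x,x'\in\mathbb B_\rho$ and $\|x-x'\|_*\le\delta$, then*
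$$|D(x')-D(x)|\le5\delta,\qquad|W(x')-W(x)|\le3\delta D(x)+16\delta^2.$$

**Lemma 4 (Random grid).** *Let $\|\cdot\|_*$ be a seminorm with $\mathbb E\|Z\|_*\le3R$, and let $t>0$. Put $q=\frac12e^{-18R^4/t^2}$ and $J=\lceil q^{-1}\log(1/(q\beta))\rceil$. Draw $z_1,\dots,z_J$ independently from $\mathcal N(0,(t/(6R))^2I_d)$. With probability at least $1-\beta$, every point of $\mathbb B_R$ is within seminorm distance $3t$ of some $z_i$.*

Lemmas 1 and 2 are proved in Appendix A, and Lemmas 3 and 4 in Appendix B.

### 3.3 Policy Optimization with Finite-dimensional Embedding

Each grid point determines a convex cell of actions. On a pair of cells, we replace $W$ by a pessimistic constant. Each player chooses a cell and an action, and pays a penalty if the action leaves the cell.

> **Algorithm 2: Bellman Backup**
>
> **Data:** a state $s$, an accuracy $\delta$, an embedding, a grid $z_1,\dots,z_J$, and fixed reference actions $a_0,b_0$.
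>
> **Result:** a number $\hat U$ and a finitely supported mixed action $\pi$.
>
> 1. For each $i\le J$, use projected subgradient descent to find $a_i\in\mathcal A_1$ and $b_i\in\mathcal A_2$ that minimize $\|f(s,\cdot,b_0)-z_i\|_*$ and $\|f(s,a_0,\cdot)-z_i\|_*$ to within $\delta/28$.
> 2. Set $x_{ij}=f(s,a_i,b_j)$ and $w_{ij}=\max\{-1,\hat W(x_{ij})-3\delta\hat D(x_{ij})-20\delta^2\}$. Define
> $$G(i,a;j,b)=hr(s,a,b)+\gamma w_{ij}-\tfrac8\delta\big(\|B_1(a-a_i)\|_*-\tfrac\delta4\big)_++\tfrac8\delta\big(\|B_2(b-b_j)\|_*-\tfrac\delta4\big)_+.\tag{4}$$
> 3. P1 keeps a distribution $\pi_t$ with mass $p_{t,i}$ on $(i,a_{t,i})$, starting from uniform weights and arbitrary actions. P2 keeps $\nu_t$ in the same way. For $t=1,\dots,T$, update
> $$p_{t+1,i}\propto p_{t,i}e^{\eta_1G(i,a_{t,i};\nu_t)},\qquad a_{t+1,i}=\operatorname{Proj}_{\mathcal A_1}\big(a_{t,i}+\eta_2\partial_aG(i,a_{t,i};\nu_t)\big).$$
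> P2 makes the corresponding updates with payoff $-G$. Lemma 5 gives $T,\eta_1,\eta_2$.
> 4. Let $\bar g=\frac1T\sum_tG(\pi_t;\nu_t)$. Return $\hat U=\operatorname{clip}(\bar g-2\delta^2)$ and the action marginal $\pi$ of $\frac1T\sum_t\pi_t$.

> **Algorithm 3: Gradient Embedding Policy Optimization (`GEPO`)**
>
> **Data:** $0<\epsilon\le H$. Set $\kappa=h\epsilon/8$, $\delta=\kappa\sqrt h/9$, $K=\lceil H\log(3/\kappa)\rceil$ and $\beta=\delta^2/(2K)$.
>
> **Procedure** $\mathrm{Level}(k,s)$:
> 1. Define a sampler as follows. At $y$, draw $s'\sim\mathcal P(\cdot\mid s,y)$. Return $-1$ if $k=0$, and otherwise the number returned by $\mathrm{Level}(k-1,s')$.
> 2. Run Algorithm 1 with $\rho=R$, $\zeta=\delta^2/(2R)$, $\alpha=\delta^2$ and $\beta$. Draw the grid of Lemma 4 with $t=\delta/28$.
> 3. Return the output of Algorithm 2.
>
> **Policy of P1 at $s$:** run $\mathrm{Level}(k,s)$ for $0\le k<K$. Select an output $(\hat U,\pi)$ with the largest $\hat U$, and draw an action from $\pi$.
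>
> **Policy of P2:** do the same with the roles exchanged and reward $-r$.

In general, every call uses fresh randomness. With a shared kernel, steps 1 and 2 do not depend on $s$. We then run them once for each $k$, in increasing order, and store the results.

## 4 Theoretical Results

The size of the grid is exponential in $\delta^{-2}$, so the propagation of errors determines the exponent. A uniform error bound would require $\delta\approx h^2\epsilon$. The standard deviation in Lemma 3 permits $\delta\approx h^{3/2}\epsilon$.

**Definition 1.** A pair $(\hat U,\pi)$ is a *$\delta$-backup of $U$ at $s$* if
$$\operatorname{val}[Q_U-6\gamma\delta S_U](s)-60\delta^2\le\hat U\le\min_bQ_U(s,\pi,b).$$

We first analyze the stage solver for a general surrogate payoff.

**Lemma 5.** *Let $|U|\le1$ and $\delta\le1$. Let $G(i,a;j,b)$, with $i,j\le J$, be concave in $a$ and convex in $b$. Suppose its values and chosen super- and subgradients have norm at most $\Gamma\ge1$ and can be computed to within $\delta^2/10$. Suppose also that at state $s$:*

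- *(S1) For every $b$ there is $j$ such that $G(i,a;j,b)\le Q_U(s,a,b)+\delta^2$ for all $i,a$.*
- *(S2) For every $a$ there is $i$ such that $G(i,a;j,b)\ge(Q_U-6\gamma\delta S_U)(s,a,b)-55\delta^2$ for all $j,b$.*

*Take $T=\lceil C\Gamma^2\log(2J)/\delta^4\rceil$ for a large absolute constant $C$, with $\eta_1=\Gamma^{-1}\sqrt{\log(2J)/T}$ and $\eta_2=1/(\Gamma\sqrt T)$. Then steps 3 and 4 of Algorithm 2 return a $\delta$-backup.*

**Lemma 6.** *Use the parameters of Algorithm 3, with a sampler for the function $v$ of Section 2.2. On the events of Lemmas 2 and 4, the payoff (4) satisfies the hypotheses of Lemma 5 with $\Gamma=O((L+R)/\delta)$.*

Next we pass from backups to a stationary policy.

**Proposition 1.** *Let $\kappa,\delta,K$ be as in Algorithm 3, and let $U_0=-1$. For each $k<K$ and $s$, suppose that a random pair $(\hat U_k(s),\pi_k(s))$, with $|\hat U_k(s)|\le1$, is a $\delta$-backup of $U_k$ with probability at least $1-\delta^2/K$. Here $U_{k+1}(s)=\mathbb E\hat U_k(s)$. The policy that draws all $K$ pairs and follows one with the largest $\hat U_k(s)$ guarantees $V^*(s)-\epsilon/2$ from every state, against every opponent.*

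Combining these statements gives the main result.

**Theorem 1.** *Let Assumptions 1 and 2 hold, let $0<\epsilon\le H$, and put $\Lambda=R^4H^3/\epsilon^2$.*

*(a) If the kernel is shared, then with probability at least $0.99$ over its preprocessing, `GEPO` gives a stationary $\epsilon$-Nash equilibrium at cost*
$$(dL)^{O(1)}e^{O(\Lambda)}.$$

*(b) For an arbitrary kernel, `GEPO` gives a stationary $\epsilon$-Nash equilibrium at cost*
$$L^{O(1)}d^{\tilde O(H)}e^{O(\Lambda)}.$$

*The constants are absolute, and $\tilde O$ hides only logarithms of $H$ and $H/\epsilon$.*

The proofs are in Appendix C. Simulating the returned pair also estimates $V^*(s)$ to within $O(\epsilon)$, with the same time bounds.

## 5 A Fully Polynomial Variant of GEPO

Quadratic control costs give the reward curvature in the actions. This curvature dominates that of $W$ outside a subspace whose dimension depends on neither $d$ nor $\epsilon$. It then suffices to place a grid in that subspace.

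**Assumption 3 (Strongly convex control costs).** For some $\lambda\in(0,1]$, the function $r+\frac{\lambda}{2\sigma^2}|B_1a|^2$ is concave in $a$, and $r-\frac\lambda{2\sigma^2}|B_2b|^2$ is convex in $b$.

**Theorem 2.** *Let Assumptions 1–3 hold with a shared kernel, and let $0<\epsilon\le H$. With probability at least $0.99$, a variant of `GEPO` gives a stationary $\epsilon$-Nash equilibrium at cost $(dL)^{O(1)}(2H/\epsilon)^{C(R,\gamma,\lambda)}$.*

Any $\lambda>0$ is allowed, so the stage games need not be concave–convex. The variant and its proof are in Appendix D.

## 6 Lower Bounds

Both lower bounds hold for estimating the value at one state, with one active player and a reward that does not depend on the action.

The randomized gap exponential time hypothesis (Gap-ETH) concerns 3-CNF formulas with $n$ variables and $O(n)$ clauses. It says that time $2^{\Omega(n)}$ is needed to distinguish satisfiable formulas from those in which every assignment violates some fixed fraction of the clauses [Dinur, 2016; Manurangsi and Raghavendra, 2017]. The linear-size reductions of Papadimitriou and Yannakakis [1991] give the consequence that we use:

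> There are constants $\Delta,\eta_0,c_0>0$ such that no randomized algorithm with time $O(2^{c_0n})$ estimates the maximum cut of every $n$-vertex graph of maximum degree $\Delta$ to within $\eta_0n$, with probability $2/3$.

**Theorem 3.** *For every $\Delta$ and $\eta>0$ there are $c,C>0$ with the following property. Let $R,\gamma,\epsilon$ be rational, with $R^2\ge C\log(2H)$ and $\epsilon\le cH$. For some $n=\Theta(\Lambda)$, estimating the maximum cut of an $n$-vertex graph of maximum degree $\Delta$ to within $\eta n$ reduces in polynomial time to estimating $V^*(s_0)$ to within $\epsilon$. The game has bounded dynamics, a cube as its action set, and $d,L=O(\Lambda)$.*

*Hence, under Gap-ETH, no algorithm estimates the value in time $(dL)^{O(1)}e^{o(\Lambda)}$.*

The reduction works for every admissible triple. Thus none of the powers of $R$, $H$ and $1/\epsilon$ in $\Lambda$ can be lowered, even if the other two are raised. As usual for hardness results, time in Theorem 3 is measured on a Turing machine, whereas the upper bounds count real-number operations.

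The second bound is unconditional. It shows that the two parts of Theorem 1 must differ.

**Theorem 4.** *There are absolute constants $c,C>0$ such that the following holds when $R^2\ge C\log(2H)$ and $d\ge CR^2$. Any algorithm that estimates $V^*(s_0)$ to within $H/10$, with probability $2/3$, on all games with arbitrary drift needs at least $d^{cH}$ oracle calls in the worst case.*

The proofs are in Appendix E.

## 7 Conclusion

With affine controls and Gaussian noise, continuous-action Markov games can be solved in time polynomial in the dimension for fixed $R,\gamma,\epsilon$. The remaining exponential cost has exponent $R^4/((1-\gamma)^3\epsilon^2)$, which is optimal under Gap-ETH. The constants are large, and we make no claim of practical efficiency. Our lower bounds leave open the exact horizon dependence when $R^2\ll\log H$. It is also open whether strongly convex costs permit a fully polynomial scheme with arbitrary drift.

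## A Derivation of the Gradient Embedding

**Proof of Lemma 1.** The density of $x+Y$ relative to the law of $Y$ is $\ell_x(y)=e^{2\langle x,y\rangle-|x|^2}$. It satisfies $\|\ell_x(Y)\|_{L^q}=e^{(q-1)|x|^2}$. Splitting the Gaussian noise into two halves gives
$$\nabla W_\phi(x)=\mathbb E\,g_\phi(x+Y)=\mathbb E[\ell_x(Y)g_\phi(Y)].$$

Cauchy–Schwarz in each unit direction gives $|g_\phi(y)|^2\le2\operatorname{Var}\phi(y+Z/\sqrt2)$. By the law of total variance,
$$\mathbb E[\ell_x|g_\phi|^2]\le2D_\phi(x)^2.$$
Since $p-1\ge\rho^2$, Hölder's inequality gives
$$\mathbb E[\ell_x|\Pi u|^2]\le e^{|x|^2/(p-1)}(\mathbb E|\Pi u|^{2p})^{1/p}\le e\,(\mathbb E|\Pi u|^{2p})^{1/p}.$$

Now write $\langle g_\phi,u\rangle=\langle g_\phi,\Pi u\rangle+\langle(I-\Pi)g_\phi,u\rangle$. By Cauchy–Schwarz, the first term contributes at most $\sqrt{2e}\,D_\phi(x)(\mathbb E|\Pi u|^{2p})^{1/(2p)}$, and $\sqrt{2e}<3$. Since $g_\phi=c_1g_v+c_2g_{v^2}$, the second contributes at most $\|\ell_x\|_{L^2}(|c_1|+|c_2|)\eta|u|$. ∎

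**Proof of Lemma 2.** The number of calls is $3(Nn_0+n_1)$, and $\|u\|_*\le|u|$ is immediate. Each $\Pi_j$ has rank at most two, so $\mathbb E_Z|\Pi_jZ|^{2p}\le2^pp!$. Jensen's inequality gives $\mathbb E_Z\|Z\|_*\le\sqrt{2p}\le3\rho$.

*The gradient bound.* Given $Y_j$, the vector $\hat g_{jk}$ is unbiased for $g_{v^k}(Y_j)$, with mean squared error at most $2d/n_0$. It lies in the range of $\Pi_j$. Hence Lemma 1 applies to the common law of the pairs $(Y_j,\Pi_j)$, with $e^{\rho^2}\eta\le\zeta/2$.

We have $|\Pi u|^{2p}=\langle\Pi^{\otimes p},(uu^\top)^{\otimes p}\rangle$ and $\|\Pi^{\otimes p}\|_F^2\le2^p$. Therefore
$$\mathbb E\Big\|\frac1N\sum_j\Pi_j^{\otimes p}-\mathbb E\Pi^{\otimes p}\Big\|_F^2\le\frac{2^p}N.$$
By Markov's inequality, this Frobenius norm is at most $(\zeta/6)^{2p}$ with probability at least $1-\beta/2$. On that event, for all $u$,
$$(\mathbb E|\Pi u|^{2p})^{1/(2p)}\le\|u\|_*+\zeta|u|/6.$$
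Together with $D_\phi\le|c_1|+|c_2|$, this proves (2).

*The moment estimates.* Without truncation, $m_k(x)$ is unbiased for $W_{v^k}(x)$. The weight has second moment $e^{|x|^2}$, so truncation adds a bias of at most $e^{\rho^2}/\omega=\alpha^2/8$.

Write the $l$-th summand as $X_k(Z_l)+\varphi_l(\langle x,Z_l\rangle-|x|^2/2)$, where
$$\varphi_l(t)=X_k(Z_l)(\min\{e^t,\omega\}-1).$$
Each $\varphi_l$ is $\omega$-Lipschitz and vanishes at zero. For such functions and independent signs $\varepsilon_l$, the contraction inequality states that $\mathbb E\sup_t|\sum_l\varepsilon_l\varphi_l(t_l)|\le2\omega\,\mathbb E\sup_t|\sum_l\varepsilon_lt_l|$ over any bounded set of vectors $t$ [Ledoux and Talagrand, 1991, Theorem 4.12]. With symmetrization, it yields
$$\mathbb E\sup_{x\in\mathbb B_\rho}|m_k(x)-\mathbb Em_k(x)|\le\frac{1+4\omega(\rho\sqrt d+\rho^2/2)}{\sqrt{n_1}}\le7\omega\rho^2\sqrt{\frac d{n_1}}\le\frac{\alpha^2\beta}{32}.$$
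So, with probability at least $1-\beta/2$, both $m_k$ are uniformly within $\alpha^2/4$ of $W_{v^k}$. Then $|\hat W-W|\le\alpha^2/4$ and $|\hat D^2-D^2|\le3\alpha^2/4$, which imply (3). ∎

## B Derivation of the Covering Bounds

**Proof of Lemma 3.** Let $u=x'-x$, $x_t=x+tu$ and $F(t)=D(x_t)^2$ for $t\in[0,1]$. Note that $\zeta|u|\le\delta^2$.

Differentiating $W_{v^2}-W^2$ gives $F'(t)=\langle\nabla W_\phi(x_t),u\rangle$, where $\phi=(v-c)^2$ and the constant $c$ equals $W(x_t)$. For this $\phi$ we have $|c_1|+|c_2|\le3$. Also $D_\phi(x_t)\le2D(x_t)$, because $|v-c|\le2$. By (2),
$$|F'|\le6\delta\sqrt F+3\delta^2\le7\delta\sqrt{F+\delta^2}.$$
Thus $\sqrt{F+\delta^2}$ changes by at most $3.5\delta$, and $|D(x_t)-D(x)|\le5\delta$.

Applying (2) with $\phi=v$ now gives $|\frac d{dt}W(x_t)|\le3\delta(D(x)+5\delta)+\delta^2$. Integrate over $t$. ∎

**Proof of Lemma 4.** Put $\tau=t/(6R)$ and $A=\{u:\|u\|_*\le t\}$. Markov's inequality gives $\Pr(\tau Z\in A)\ge1/2$. Since $A$ is symmetric, every $x\in\mathbb B_R$ satisfies
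$$\Pr(\tau Z\in x+A)=e^{-|x|^2/(2\tau^2)}\,\mathbb E\big[\cosh(\langle x,Z\rangle/\tau)\mathbf 1_{\tau Z\in A}\big]\ge q.$$

Points at mutual seminorm distance greater than $2t$ have disjoint translates of $A$. A maximal such subset of $\mathbb B_R$ therefore has at most $1/q$ points, and it is a $2t$-net. For each of its points, the probability that no $z_i$ lies within distance $t$ is at most $e^{-qJ}\le q\beta$. A union bound finishes the proof. ∎

## C Convergence analysis of `GEPO`

### C.1 Error of one backup

**Proof of Lemma 5.** Fix $(i,a)$. The regret bound for projected gradient ascent [Zinkevich, 2003], on a set of diameter at most two, gives
$$\sum_tG(i,a;\nu_t)\le\sum_tG(i,a_{t,i};\nu_t)+O(\Gamma\sqrt T)+T\delta^2/5.$$
The last term accounts for inexact supergradients. The multiplicative-weights bound [Freund and Schapire, 1999], applied to the computed payoffs, gives
$$\sum_tG(i,a_{t,i};\nu_t)\le T\bar g+O\big(\Gamma\sqrt{T\log(2J)}\big)+T\delta^2/10.$$
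The same reasoning applies to P2. For large $C$, the time averages $\tilde\pi,\tilde\nu$ therefore satisfy
$$G(i,a;\tilde\nu)\le\bar g+\delta^2,\qquad G(\tilde\pi;j,b)\ge\bar g-\delta^2$$
for all $i,a,j,b$.

The second inequality and (S1) give $\bar g-2\delta^2\le\min_bQ_U(s,\pi,b)$. Let $\nu$ be the action marginal of $\tilde\nu$. The first inequality and (S2) give
$$\bar g-2\delta^2\ge\max_a(Q_U-6\gamma\delta S_U)(s,a,\nu)-58\delta^2\ge\operatorname{val}[Q_U-6\gamma\delta S_U](s)-58\delta^2.$$
Clipping preserves both bounds because $|Q_U|\le1$. ∎

**Proof of Lemma 6.** Concavity, convexity and the bound on $\Gamma$ follow from Assumption 2 and $\|u\|_*\le|u|$.

Let $t=\delta/28$. For any $a$, some $z_i$ is within $3t$ of $f(s,a,b_0)$. Then $f(s,a_i,b_0)$ is within $4t$ of $z_i$, so
$$\|B_1(a-a_i)\|_*\le7t=\delta/4.\tag{5}$$
Likewise, every $b$ has an index $j$ with $\|B_2(b-b_j)\|_*\le\delta/4$.

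By (3), the number $\hat W(x_{ij})-3\delta\hat D(x_{ij})$ is within $4\delta^2$ of $W(x_{ij})-3\delta D(x_{ij})$. Let $x\in\mathbb B_R$ satisfy $\|x-x_{ij}\|_*\le\delta$. Lemma 3 based at $x_{ij}$ gives $w_{ij}\le W(x)$. Lemma 3 based at $x$ gives
$$w_{ij}\ge W(x_{ij})-3\delta D(x_{ij})-24\delta^2\ge W(x)-6\delta D(x)-55\delta^2.$$

For (S1), choose $j$ with $\|B_2(b-b_j)\|_*\le\delta/4$, so that P2's penalty vanishes. If $\|B_1(a-a_i)\|_*\le\delta/2$, the upper bound on $w_{ij}$ applies at $x=f(s,a,b)$. Otherwise P1's penalty is at least $2\ge\gamma|w_{ij}-W(x)|$. In both cases $G\le Q_U$.

For (S2), choose $i$ as in (5). If $\|B_2(b-b_j)\|_*\le\delta/2$, use the lower bound on $w_{ij}$ and (1). Otherwise P2's penalty is at least $2$, and $G\ge Q_U$. ∎

### C.2 Error propagation

**Proof of Proposition 1.** We have $\kappa\le1/8$ and $\delta\le1/72$.

*Step 1: $U_K$ is nearly optimal.* The function $\psi(t)=t-\kappa t^2$ is concave, increasing and $2$-Lipschitz on $[-2,1]$. Fix $s$ and put
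$$q_k=Q_{U_k}-6\gamma\delta S_{U_k}-62\delta^2\in[-2,1].$$
A failed backup falls short of its lower bound by at most $2$. Hence $U_{k+1}(s)\ge\operatorname{val}q_k$. Monotonicity and Jensen's inequality give $\psi(U_{k+1}(s))\ge\operatorname{val}\psi(q_k)$.

By concavity and the identity $\psi(\mathbb EX)=\mathbb E\psi(X)+\kappa\operatorname{Var}X$,
$$\psi(Q_{U_k})\ge h\psi(r)+\gamma\psi(\mathbb EU_k(s'))\ge Q_{\psi(U_k)}-h\kappa+\gamma\kappa S_{U_k}^2.$$
The gained variance absorbs the error of the backup:
$$\begin{aligned}\psi(q_k)&\ge Q_{\psi(U_k)}-h\kappa+\gamma(\kappa S_{U_k}^2-12\delta S_{U_k})-124\delta^2\\&\ge Q_{\psi(U_k)}-h\kappa-36\delta^2/\kappa-124\delta^2\\&\ge Q_{\psi(U_k)}-2h\kappa.\end{aligned}$$
The last line uses $\delta^2=h\kappa^2/81$. Thus $\psi(U_{k+1})\ge\mathcal T\psi(U_k)-2h\kappa$. Iterating gives
$$U_K\ge\psi(U_K)\ge U^*-3\gamma^K-2\kappa\ge U^*-3\kappa.$$

*Step 2: the policy secures this value.* Let $\bar U=\max_{1\le k\le K}U_k$, which also dominates $U_0$. With probability at least $1-\delta^2$, all $K$ pairs at $s$ are valid backups. The selected index $k$ then satisfies, for every $b$,
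$$Q_{\bar U}(s,\pi_k,b)\ge Q_{U_k}(s,\pi_k,b)\ge\max_l\hat U_l(s).$$
Let $\overline\pi(s)$ be the law of the action played. Taking expectations gives
$$Q_{\bar U}(s,\overline\pi(s),b)\ge\mathbb E\max_l\hat U_l(s)-2\delta^2\ge\bar U(s)-h\kappa.$$
P1 uses fresh private randomness. Against any opponent, therefore,
$$\mathbb E[hr_t+\gamma\bar U(s_{t+1})\mid\text{history up to }s_t]\ge\bar U(s_t)-h\kappa.$$
Multiply by $\gamma^t$ and sum. The normalized return is at least $\bar U(s_0)-\kappa\ge U^*(s_0)-4\kappa$, and $4\kappa/h=\epsilon/2$. ∎

### C.3 Total cost

**Proof of Theorem 1.** With fresh randomness, the sampler in $\mathrm{Level}(k,s)$ has mean $\int U_k\,d\mathcal P(\cdot\mid s,y)$. By Lemmas 2, 4, 5 and 6, the call returns a $\delta$-backup with probability at least $1-2\beta=1-\delta^2/K$. Proposition 1, applied to both players, gives an $\epsilon$-Nash equilibrium.

With a shared kernel, condition on the stored data of the earlier levels. The events of Lemmas 2 and 4 do not involve $s$. They hold at all levels, for both players, with probability at least $1-2\delta^2>0.99$. On this event every call is a deterministic valid backup, and Proposition 1 applies again.

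Since $R^4/\delta^2=O(\Lambda)$ and $K\le\delta^{-O(1)}$, we have
$$\log J=O(\Lambda),\qquad\log M=O(\log d+R^2\log(R/\delta))=O(\log d+\Lambda).$$
Excluding recursive calls, one call costs $(dLMJR/\delta)^{O(1)}=(dL)^{O(1)}e^{O(\Lambda)}$. A shared kernel requires $O(KM)$ calls, which proves (a).

In general there are $O(KM^K)$ calls. Put $\ell=\log(3/\kappa)$. Then $K=O(H\ell)$ and $\log(R/\delta)=O(\log R+\ell+\log H)$. Using $R^2\log H\le R^4+\log^2H$, we get
$$K\log M=O\big(K\log d+K\log^2H+HR^4\ell^2\big).$$
The last term is $O(HR^4/\kappa^2)=O(\Lambda)$. This proves (b). ∎

## D Analysis of the Fully Polynomial Variant

**Proof of Theorem 2.** Keep $\kappa,\delta,K,\beta$ from Algorithm 3. Put $\mu=h\lambda$ and $\theta=(\mu/20)^2$. Run Algorithm 1 with
$$\rho=R+1,\qquad\zeta=\theta,\qquad\alpha=\delta^4/(900L^2d),$$
and suppose (2) and (3) hold.

*A subspace that contains the large curvature.* The matrix $\Sigma=\frac1N\sum_j\Pi_j$ has trace at most two. Let $E$ be spanned by its eigenvectors with eigenvalue above $\theta^{2p}$, so that $\dim E\le2\theta^{-2p}$. A unit vector $u\perp E$ has $\|u\|_*^{2p}\le u^\top\Sigma u\le\theta^{2p}$. By (2), $|\partial_uW|\le4\theta$ on $\mathbb B_{R+1}$.

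For every unit vector $u$, we have $\partial_u^jW(x)=\mathbb E[v(x+Z)\mathrm{He}_j(\langle u,Z\rangle)]$, where $\mathrm{He}_j$ is the Hermite polynomial. Hence $|\partial_u^jW|\le\sqrt{j!}$. For $x\in\mathbb B_R$ and a unit vector $u\perp E$, Taylor's formula for $\partial_uW$ with step $\sqrt\theta$ gives
$$|\partial_u^2W(x)|\le8\sqrt\theta+\tfrac{\sqrt6}2\sqrt\theta\le\mu/2.$$
Write a general $u$ as $u_1+u_2$, with $u_1=\Pi_Eu$. Since $\|\nabla^2W\|_{\rm op}\le\sqrt2$,
$$|u^\top\nabla^2W(x)u|\le\sqrt2|u_1|^2+2\sqrt2|u_1||u_2|+\tfrac\mu2|u_2|^2\le\tfrac6\mu|\Pi_Eu|^2+\mu|u|^2.\tag{6}$$

*The surrogate game.* Let $z_1,\dots,z_J$ be a Euclidean $\delta\sqrt{\mu/3}$-net of $E\cap\mathbb B_R$, taken from a cubic grid in $E$. Its size is at most $(2H/\epsilon)^{C(R,\gamma,\lambda)}$. Replace steps 1 and 2 of Algorithm 2 by
$$G(i,a;j,b)=Q_U(s,a,b)-\tfrac3\mu|\Pi_Ef(s,a,b_0)-z_i|^2+\tfrac3\mu|\Pi_Ef(s,a_0,b)-z_j|^2.$$
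By (1), (6) and Assumption 3, $G$ is concave in $a$ and convex in $b$. Every action has an index with penalty at most $\delta^2$, so (S1) and (S2) hold. We may take $\Gamma=O(LR^2/\mu)$.

The values of $G$ are computed to within $\alpha$ from $\hat W$. Forward differences of $\hat W$ with step $\sqrt\alpha$ estimate each partial derivative of $W$ on $\mathbb B_R$ to within $3\sqrt\alpha$. The error in a super- or subgradient of $G$ is therefore at most $3L\sqrt{\alpha d}=\delta^2/10$.

Lemma 5 gives valid backups at every state, and the proof of Theorem 1(a) applies. Both $M$ and the cost of a backup are at most $(dL)^{O(1)}(2H/\epsilon)^{C(R,\gamma,\lambda)}$. ∎

## E Proofs of the Lower Bounds

Let $\Phi$ be the standard normal distribution function, and set $\operatorname{sign}(0)=1$. P2 has a single action in both constructions.

### E.1 The exponent

**Proof of Theorem 3.** The action controls the bias of a random walk, and the largest possible bias encodes the maximum cut.

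Put $R_0=R/2$, which is at least $1$ for large $C$. Let $n$ be the largest perfect square not exceeding $c_1\Lambda$, and put $\theta=R_0^2/\sqrt n$. We will choose $c_1$ small, and then $c$ much smaller than $\sqrt{c_1}$. Then $c_1\Lambda/4\le n\le c_1\Lambda$, and
$$\frac{\epsilon}{4\sqrt{c_1}H^{3/2}}\le\theta\le\frac{c}{2\sqrt{c_1H}}\le\frac1{2\sqrt H}.\tag{7}$$

*Step 1: encoding the cut.* Greedily split the edge set $E$ into $2\Delta$ matchings $E_l$. For $y\in\mathbb R^n$ and $\chi=\operatorname{sign}(y)$, define
$$F(y)=\frac1{4\Delta}\sum_{l=1}^{2\Delta}\operatorname{Im}\prod_{\{i,j\}\in E_l}\Big(1-\sqrt{-1}\,\frac{\chi_i\chi_j}{\sqrt n}\Big).$$
Each product has modulus at most $(1+1/n)^{n/4}<2$, so $|F|\le1$. For $z\in\mathbb R^n$, set $X(y,z)=1$ if $\sum_{l=1}^n2^{-l}\operatorname{sign}(z_l)\le F(y)$, and $X(y,z)=-1$ otherwise. For standard Gaussian $z$, the mean of $X(y,z)$ is within $2^{1-n}\le\theta^3$ of $F(y)$.

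Take $\mathcal A_1=[-n^{-1/2},n^{-1/2}]^n$. Let $m(a)$ be the mean of $X(y,z)$ when $y\sim\mathcal N(R_0a,I_n)$ and $z$ is an independent standard Gaussian vector. The signs $\chi_i$ are independent. Their means $u_i$ range freely over $[-\bar u,\bar u]$, where $\bar u=2\Phi(R_0/\sqrt n)-1$ satisfies
$$R_0^2/(3n)\le\bar u^2\le R_0^2/n.$$
The factors within a matching are independent, and $\sum_{E_l}|u_iu_j|/\sqrt n\le\theta/2$. In each expected product, the odd terms of order at least three sum in absolute value to at most $\sinh(\theta/2)-\theta/2\le\theta^3$. Hence
$$\Big|m(a)+\frac1{4\Delta\sqrt n}\sum_{\{i,j\}\in E}u_iu_j\Big|\le2\theta^3,\qquad|m(a)|\le\theta.$$
A multilinear function on a cube is maximized at a vertex. So $m^*=\max_am(a)$ satisfies
$$\Big|m^*-\frac{\bar u^2}{4\Delta\sqrt n}\big(2\,\mathrm{MaxCut}-|E|\big)\Big|\le2\theta^3,\qquad\frac{\bar u^2}{4\Delta\sqrt n}\ge\frac\theta{12\Delta n}.\tag{8}$$

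*Step 2: the game.* Let $k=\lceil4\sqrt H\rceil+2$. A state is $s=(y,z,w)$, where the coordinates of $w$ are indexed by $-k,\dots,k$. Its *level* $I(s)$ is $\arg\max_jw_j+X(y,z)$, clipped to $[-k,k]$, with ties broken by a fixed rule. Set
$$s'=(R_0a,\,0,\,R_0e_{I(s)})+Z,\qquad r(s,a)=I(s)/k,$$
and start at a state of level zero. The mean of $s'$ has norm at most $R$, and $d=2n+2k+1=O(\Lambda)$. All functions in the game can be evaluated in polynomial time at rational points.

By symmetry, the index decoded from $w$ has the following law. It equals the previous level, except that with some probability $q$ it is reset to a uniform level. A Gaussian tail bound gives $q\le(2k+1)e^{-R_0^2/4}\le1/(4H)$ for large $C$.

At each step the level thus undergoes a possible reset, a $\pm1$ move of mean $m(a)$, and clipping. Couple the resets and order the moves. This shows that it is optimal always to use the mean $m^*$. Therefore $V^*(s_0)=\Psi(m^*)$, where $\Psi(m)$ is the return with independent moves of mean $m$.

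*Step 3: amplification.* Let $-H^{-1/2}\le m<m'\le H^{-1/2}$. Couple the two chains with the same resets and with moves $X_i\le X_i'$. Their levels satisfy $I_t\le I_t'$ for all $t$.

Fix $i\le t\le H$. Let $A_i$ be the event that, up to time $t$, no reset occurs and the partial sums of both move sequences, with move $i$ omitted, stay in $[-4\sqrt H,4\sqrt H]$. This event is independent of $(X_i,X_i')$. The means of these partial sums are at most $\sqrt H$ in absolute value. Kolmogorov's inequality therefore gives
$$\Pr(A_i)\ge1-\tfrac14-\tfrac29>\tfrac12.$$
On $A_i$, neither chain is clipped. Hence $I_t'-I_t\ge\sum_{i\le t}(X_i'-X_i)\mathbf 1_{A_i}$, and $\mathbb E(I_t'-I_t)\ge t(m'-m)/2$. Since $\gamma^t\ge1/4$, $\sum_{t\le H}t\ge H^2/4$ and $k\le7\sqrt H$,
$$\Psi(m')-\Psi(m)\ge H^{3/2}(m'-m)/224.\tag{9}$$

*Step 4: recovering the cut.* The function $\Psi$ does not depend on the graph. It can be evaluated to within $\epsilon$ in polynomial time. Indeed, $q$ is given by a one-dimensional Gaussian integral, an error $e$ in $q$ changes $\Psi$ by $O(H^2e)$, and the rest is a linear system of size $2k+1$.

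By (9) and bisection, an $\epsilon$-estimate of $V^*(s_0)$ determines $m^*$ to within $O(\epsilon H^{-3/2})$. By (7) and (8), it determines the maximum cut to within
$$O\Big(\Delta n\Big(\frac{\epsilon}{H^{3/2}\theta}+\theta^2\Big)\Big)=O\big(\Delta n(\sqrt{c_1}+c^2/c_1)\big).$$
For suitable $c_1$ and $c$, this is at most $\eta n$.

Finally, given a graph with $n'$ vertices, take $\eta=\eta_0/8$ and choose parameters with $4n'\le c_1\Lambda\le8n'$. Pad the graph to $n$ vertices with isolated vertices. An algorithm with time $(dL)^{O(1)}e^{o(\Lambda)}$ would then contradict Gap-ETH. ∎

### E.2 The power of the dimension

Let $\mathsf R_e$ denote randomized query complexity with error probability $e$. We use the following result of Gavinsky et al. [2019, Corollary 1]. For every relation $F$ on $N$ bits and every partial Boolean function $g$,
$$\mathsf R_{1/3}(F\circ g^N)=\Omega\Big(\mathsf R_{4/9}(F)\sqrt{\mathsf R_{1/3}(g)}\Big).\tag{10}$$
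When $F$ is a partial Boolean function, majority voting gives $\mathsf R_{4/9}(F)=\Omega(\mathsf R_{1/3}(F))$.

**Proof of Theorem 4.** Put $n=d-1$, $K=\lfloor H/2\rfloor$ and $q=e^{-R^2/32}$. For large $C$, we have $n\ge2R^2$ and $Kq\le1/10$, and $n$ exceeds any given absolute constant.

*Step 1: a code.* Greedy selection and Hoeffding's inequality give a set $\mathcal C\subset\{\pm1\}^n$ with $|\mathcal C|\ge e^{n/128}$ and $\langle u,u'\rangle\le n/8$ for distinct $u,u'$. For $u\in\mathcal C$, define a string $\tau_u$, indexed by $\chi\in\{\pm1\}^n$, by
$$\tau_u(\chi)=\mathbf 1\{\langle u,\chi\rangle/\sqrt n\ge0.45R\}.$$
Let $\chi$ be the sign vector of a sample from $\mathcal N(Ra,I_n)$, where $|a_i|\le n^{-1/2}$. Expanding $\Phi$ at zero gives
$$\Big|\frac{\mathbb E\langle u,\chi\rangle}{\sqrt n}-\sqrt{\frac2\pi}\,\frac{R\langle u,a\rangle}{\sqrt n}\Big|\le\frac{R^3}{6n}\le\frac R{12}.$$
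The mean of $\langle u,\chi\rangle/\sqrt n$ is thus at least $0.7R$ when $a=u/\sqrt n$. It is at most $0.2R$ when $a\in\operatorname{conv}(\mathcal C\setminus\{u\})/\sqrt n$. By Hoeffding's inequality, $\tau_u(\chi)=1$ with probability at least $1-q$ in the first case and at most $q$ in the second. In particular, the strings $\tau_u$ are distinct.

*Step 2: a hard gate.* Partition $\mathcal C=\mathcal C_0\cup\mathcal C_1$ uniformly at random, and set $g(\tau_u)=\mathbf 1\{u\in\mathcal C_1\}$. There are at most $2^{(n+1)2^t}$ decision trees of depth $t=\lfloor n/100\rfloor$ on $2^n$ bits. Each is correct on at least $60\%$ of the strings $\tau_u$ with probability at most $e^{-0.02|\mathcal C|}$.

Since $(\log2)/100<1/128$, for large $n$ some partition defeats all these trees. Fix it. Both classes are nonempty, and $\mathsf R_{1/3}(g)\ge n/100$.

Let $g^{(K)}$ be the depth-$K$ composition of $g$ on the complete $2^n$-ary tree. Repeated use of (10) gives
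$$\mathsf R_{1/3}(g^{(K)})\ge(c'\sqrt n)^K\ge d^{cH}.$$

*Step 3: the game.* A valid input of $g^{(K)}$ assigns a bit to every leaf, and hence to every node. Number the nodes by positive integers, and fix a large spacing $A$. For $s=(y,z)\in\mathbb R^n\times\mathbb R$, let $j$ be the integer nearest to $z/A$. Define $\operatorname{node}(s)$ to be:

- the child of node $j$ indexed by $\operatorname{sign}(y)$, if $j$ is an internal node;
- node $j$ itself, if it is a leaf;
- the root, if $j$ numbers no node.

Take $\mathcal A_1=\operatorname{conv}(\mathcal C_1)/\sqrt n$, $s_0=0$, and
$$s'=(Ra,\;A\cdot\operatorname{node}(s))+Z.$$
The reward is the bit of $\operatorname{node}(s)$ at a leaf, and zero elsewhere. For large enough $A$, errors in decoding $j$ change the return of every policy by at most $H/100$.

Without such errors, the state descends the tree for $K$ steps and then stays at a leaf. By Step 1, at a node with bit one the player can reach a child with bit one with probability at least $1-q$. At a node with bit zero, every action does so with probability at most $q$.

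Up to $H/100$, the value is therefore at least $0.9\gamma^KH$ if the root bit is one, and at most $0.1\gamma^KH$ otherwise. Since $\gamma^K\ge1/2$, an estimate to within $H/10$ determines $g^{(K)}$. Only the reward depends on the input, and each oracle call reveals at most one input bit. The number of calls is thus at least $\mathsf R_{1/3}(g^{(K)})\ge d^{cH}$. ∎
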